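# Prophet Inequalities for Single-Minded Buyers at Typical Market Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller meets $n$ independent buyers from a known distribution with finite expectation, and must accept or reject each one on arrival. How much of the offline optimal welfare can she secure? If each buyer wants one bundle out of $m$ items, the worst-case fraction is polynomially small in $m$. A single distribution can be this hard for infinitely many $n$.

We show that no distribution is this hard at most scales of $n$. For single-minded buyers and any downward-closed constraint that serves at most $r$ of them, the fraction is $\Omega(1/\log r)$ at 99% of market sizes, measured on a logarithmic scale. If values have a finite $p$-th moment, its asymptotic geometric mean over market sizes is $\Omega((\log r)^{-1/p})$. For each fixed $p>1$ this order is optimal, already in combinatorial auctions. If all moments are finite, the geometric mean is at least $1/e$, which is the best constant valid for all $r$.

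These guarantees follow from one inequality: the geometric mean of the market sizes needed to reach each welfare level online, up to 99% of the offline optimum, is $O(n\log r)$. The results concern information and place no limit on computation.

## 1 Introduction

The prophet inequality problem compares decisions made on arrival with decisions made in hindsight. We study it in the following setting. A *market* has three ingredients.

- A countable set $\mathcal O$ of *options*.
- A family of *feasible* multisets of options, which contains all singletons and is closed under removing elements. Its members have size at most $r<\infty$, and we call $r$ the *rank*.
- A distribution over *buyers*. A buyer is a list of $k$ bids $(o,w)\in\mathcal O\times[0,\infty)$. His largest value $X$ satisfies $0<\mathbb E[X]<\infty$.

An allocation accepts at most one bid per buyer, and the accepted options must be feasible. Its welfare is the sum of the accepted values. Buyers are *single-minded* if $k=1$. In an *auction with $m$ items*, the options are nonempty bundles and feasibility means disjointness, so we may take $r=m$.

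Let $W(n)$ be the expected optimal welfare with $n$ i.i.d. buyers. Let $A(n)$ be the supremum of the expected welfare over online algorithms that know the market and $n$. We study

$$R(n)=A(n)/W(n).$$

For one item, $R(n)\ge 0.745$, and this is essentially tight [13, 5]. With complements, $R(n)$ can be polynomially small in $m$ [15, 17, 22]. However, the hard distributions are tuned to the number of buyers. We ask what happens when the market is fixed and only $n$ varies.

The question is prompted by Correa, Mallmann-Trenn and Romero [6], who study the expectation $M_\ell(n)$ of the $\ell$-th largest of $n$ samples. For $\ell\ge2$, a fixed distribution with finite expectation can make $M_\ell(n)$ exceed any given sublinear function infinitely often. Yet it can keep $M_\ell(n)$ above $g(n)$ for all $n$ only if $\sum_n g(n)/n^2<\infty$. Their proof averages over $n$.

We find a contrast of the same kind in online allocation, and here the gap is exponential. To describe it, let $\mathbf n_N=\lfloor N^U\rfloor$, where $N\ge2$ is an integer and $U$ is uniform on $[0,1]$. This random size gives equal weight to all orders of magnitude below $N$. Define

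$$\bar R=\liminf_{N\to\infty}\ \exp\big(\mathbb E[\log R(\mathbf n_N)]\big).$$

Note that $\liminf_n R(n)\le\bar R\le\limsup_n R(n)$. Among single-minded auctions with $\mathbb E[X^p]<\infty$, for fixed $p>1$, the first quantity can be polynomially small in $m$. We show that the worst case of the other two is $\Theta((\log m)^{-1/p})$.

### 1.1 Additional Related Work

Kennedy and Kertz [14] computed the limit of $R(n)$ for one item and a fixed distribution in an extreme value domain of attraction. The limit is at least $0.776$. This large-market analysis has been extended to pricing [7] and to several identical units [16]. These works assume a regular tail and do not allow complements.

Constant-factor prophet inequalities are known for subadditive valuations [3]. For bundles of size at most $d$, the guarantees are of order $1/d$ [4, 17]. Marinkovic, Soto and Verdugo [17], whose i.i.d. model is closest to ours, show that the ratio can be $O(\log m/\sqrt m)$ for general valuations. For arbitrary downward-closed constraints on $d$ elements with independent values, Rubinstein [21] obtains $\Omega(1/(\log d\log r))$. Some dependence on $d$ is necessary in the worst case [1]. This is costly in auctions, where there can be exponentially many bundles. Our bounds do not depend on the number of options.

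Our proofs use several established ideas. The counting estimate in Lemma 3 says that the offline solution is *spread*, in a sense familiar from the study of thresholds [9]. Revealing a solution in random order is standard in the entropy method [19]. The link between relative entropy and the cost of sampling appears in [12, 2]. The constant $e$ arises as it does in Carleman's inequality [11].

### 1.2 Overview of our Results

Our main result, Theorem 2, applies to every market. It shows that $R(n)=\Omega(\delta/(k\log 2r))$ outside a $\delta$-fraction of the scales below any $N$. It also shows that $\mathbb E[X^p]<\infty$, with $p\ge1$, implies

$$\bar R\ \ge\ \frac1e\,\big(Cp^5k\log 2r\big)^{-1/p}.$$

For $k=1$ and fixed $p>1$, Theorem 3 gives auctions that match this order for all large $n$. For $p=1$ they match it up to a factor $O((\log\log m)^2)$. Theorem 3 also shows that $1/e$ is the best rank-independent constant when all moments are finite. For single-minded auctions in the Fréchet domain, Corollary 1 removes the averaging and determines the worst-case order of $\lim_n R(n)$.

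The algorithm generates an imaginary offline solution one bid at a time, and tries to find a real buyer for each bid. Section 2 encodes the offline solution for this purpose. Some bids require a very large market to find. Theorem 1, in Section 3, shows that other bids must then be available in very small markets, so that the costs balance in geometric mean. Section 4 averages this statement over $n$.

Logarithms are natural, and $c,C$ denote positive absolute constants.

## 2 Reducing to Transcripts

Fix $n$ and $\varepsilon\in(0,1/2]$, and write $W=W(n)$. Set

$$L=\left\lceil\frac1\varepsilon\log\frac r{\varepsilon^2}\right\rceil,\qquad a_j=\frac W\varepsilon(1-\varepsilon)^j\quad(0\le j\le L).$$

A bid $(o,w)$ with $a_j<w\le a_{j-1}$ has *class* $j$ and *mark* $(o,j)$. Other bids have no mark. Let $\mu(z)$ be the probability that a uniformly chosen bid of a random buyer has mark $z$.

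**Definition 1.** Draw $n$ buyers and take an optimal allocation, breaking ties by a fixed rule. Let $s_j$ be the number of accepted bids of class $j$. Order these bids uniformly at random, independently across classes, and let $z_{j,1},\dots,z_{j,s_j}$ be their marks. The *transcript* is

$$\big(s_1,z_{1,1},\dots,z_{1,s_1},\ s_2,z_{2,1},\dots,\ s_L,z_{L,1},\dots,z_{L,s_L}\big).$$

Let $q_{j,i}$ be the conditional law of $z_{j,i}$ given the preceding entries. The *likelihood ratio* and the *cost* of this entry are

$$\rho_{j,i}=\frac{q_{j,i}(z_{j,i})}{\mu(z_{j,i})},\qquad T_{j,i}=\frac{Ls_j(1+\rho_{j,i})}{\varepsilon}.$$

The transcript omits very small and very large values. Define

$$B=\sum_{j=1}^L a_j\,\mathbb E[s_j],\qquad H=n\,\mathbb E[X\mathbf 1\{X>a_0\}].$$

These two quantities account for almost all of $W$, and the second is easy to collect online.

**Proposition 1** (Proof in Appendix A.1). *We have $H+B\ge(1-\varepsilon)^2W$. For every integer $N>n$,*

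$$A(N)\ge(1-\varepsilon)\big(H+A(N-n)\big).$$

## 3 The Market Size Needed Online

For $a>0$, let

$$S(a)=\min\{N\ge1: A(N)\ge a\},$$

with $\min\emptyset=\infty$. This is the number of buyers needed to reach expected welfare $a$ online. The main result of this section bounds its geometric mean.

**Theorem 1** (Proof in Appendix A.4). *For every market, every $n\ge1$ and every $\varepsilon\in(0,1/2]$,*

$$\int_0^1\log S\big(x(1-\varepsilon)W(n)\big)\,dx\ \le\ \log(\Lambda n),\qquad\text{where }\Lambda=Ck\,\varepsilon^{-5}\log 2r.$$

Independent sets in a random graph of density $1/2$ give a useful picture [10]. The greedy algorithm needs about $2^a$ vertices to find an independent set of size $a$. The geometric mean of these numbers over $a\le W$ is $2^{W/2}$. This is roughly the number of vertices at which an independent set of size $W$ first exists.

The proof has two steps. First, an online algorithm can collect almost all entries whose cost is below its market size.

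**Lemma 2** (Proof in Appendix A.2). *For every integer $N\ge1$,*

$$A(N)\ge(1-\varepsilon)\,\mathbb E\Big[\sum_{j=1}^L\sum_{i=1}^{s_j}a_j\mathbf 1\{T_{j,i}\le N\}\Big].$$

Second, the costs have a small geometric mean.

**Lemma 3** (Proof in Appendix A.3). *We have*

$$\mathbb E\Big[\sum_{j=1}^L\sum_{i=1}^{s_j}a_j\log T_{j,i}\Big]\le B\log\frac{2ekLn}{\varepsilon^3}+2W.$$

The reason is that the prophet can only select bids that are present. This bounds the product of the likelihood ratios over any initial group of classes. Since higher values come first, these bounds can be combined with the weights $a_j$.

It matters that Lemma 2 also covers $N$ much smaller than $n$. Expensive entries are offset by cheap ones, and cheap entries raise the online welfare at smaller market sizes.

## 4 Main Result

We begin by observing that the worst case can recur infinitely often, even with light tails. The construction combines the disjoint-sets instance of [1] with the intersecting partitions of [18].

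**Proposition 4** (Proof in Appendix A.5). *For all large $m$, there is a single-minded auction with $m$ items and all moments of $X$ finite such that*

$$\liminf_n R(n)\le C\Big(\frac{\log m}{m}\Big)^{1/3}.$$

Our main theorem shows that such market sizes are exceptional.

**Theorem 2** (Proof in Appendix A.6). *Consider any market of rank $r$ with $k$ bids per buyer.*

*(a) For every $N\ge2$ and $\delta\in(0,1)$,*

$$\mathbb P\Big[R(\mathbf n_N)\ge\frac{c\,\delta}{k\log 2r}\Big]\ge1-\delta.$$

*(b) If $\mathbb E[X^p]<\infty$ for some $p\ge1$, then $\bar R\ge e^{-1}(Cp^5k\log 2r)^{-1/p}$.*

*(c) If all moments of $X$ are finite, then $\bar R\ge1/e$.*

Part (a) is not asymptotic, so the market may depend on $N$. In (b) and (c), the moment assumption is used only through the elementary growth bound $M_1(n)=O(n^{1/p})$ for the expected maximum (see [8]).

Next we show that the remaining losses can persist at all large market sizes.

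**Theorem 3** (Proof in Appendix A.7).

*(a) For every $p>1$ and all large $m$, there is a single-minded auction with $m$ items and $\mathbb E[X^p]<\infty$ such that*

$$R(n)\le C_p(\log m)^{-1/p}\qquad\text{for all }n\ge m,$$

*where $C_p$ depends only on $p$. For $p=1$, the same holds with the bound $C(\log\log m)^2/\log m$.*

*(b) For every $r\ge2$, there is a single-minded market of rank $r$, with countably many options and all moments of $X$ finite, such that*

$$\limsup_n R(n)\le\frac{(r!)^{1/r}}{r}.$$

*The right side tends to $1/e$ as $r\to\infty$.*

The auction in (a) is simple. Each buyer wants a uniformly random bundle of random size. His value is the square of that size times a Pareto variable.

Under the usual extreme value assumption, the ratio converges and no averaging is needed.

**Corollary 1** (Proof in Appendix A.8). *Fix $\alpha>1$, and consider a single-minded market with finitely many options. Suppose there are $b_n\to\infty$ and $\lambda_o\ge0$, not all zero, such that*

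$$n\,\mathbb P[\text{the buyer bids on }o\text{ and }X>b_nx]\to\lambda_ox^{-\alpha}\qquad(o\in\mathcal O,\ x>0).$$

*Then $\lim_nR(n)$ exists and is at least $e^{-1}(C\alpha^5\log 2r)^{-1/\alpha}$. Over such auctions with $m$ items, the infimum of this limit is $\Theta((\log m)^{-1/\alpha})$, with constants depending on $\alpha$.*

Finally, the dependence on the number of bids cannot be dropped from Theorem 2(a) and (b). With enough alternatives per buyer, a polynomial loss persists.

**Proposition 5** (Proof in Appendix A.9). *For every $\alpha>1$ and $r\ge2$, there is a market of rank $r$, with $k$ depending on $r$ and $\alpha$, such that $\mathbb E[X^p]<\infty$ for all $p<\alpha$ and*

$$R(n)\le\frac{8\alpha}{\alpha-1}\,r^{-(1-1/\alpha)}\qquad\text{for all }n\ge2r.$$

## 5 Conclusion and Future Work

For single-minded buyers, the polynomial loss caused by complements occurs only at a small fraction of scales. The loss that can persist is logarithmic, and its exponent is set by the moments of the values.

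Several questions remain. When only the mean is finite, our bounds differ by a factor of order $(\log\log m)^2$. We do not know the optimal dependence on $k$. When all moments are finite, the optimal constant for rank $r$ lies between $1/e$ and $(r!)^{1/r}/r$, and we have not determined it. Lastly, our algorithm uses conditional laws of the offline optimum. It would be useful to identify markets where item prices, or other efficient rules, give the same guarantees.

## A Technical Appendix

We use the following facts throughout. Both $A$ and $W$ are nondecreasing, and $A(1)=W(1)=\mathbb E[X]$. Downward closure gives $W(n+n')\le W(n)+W(n')$. Finally, $M_1(n)\le W(n)\le rM_1(n)$, where $M_1(n)=\mathbb E[\max_{i\le n}X_i]$.

### A.1 Proof of Proposition 1

*Proof.* Split the optimal welfare by value.

- Accepted bids above $a_0$ come from distinct buyers, so they contribute at most $H$ in expectation.
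- Bids with a class contribute at most $B/(1-\varepsilon)$.
- The remaining bids contribute at most $ra_L\le r(W/\varepsilon)e^{-\varepsilon L}\le\varepsilon W$.

Hence $(1-\varepsilon)W\le H+B/(1-\varepsilon)$, which gives the first claim.

By Markov's inequality, some one of $n$ buyers has $X>a_0$ with probability at most $M_1(n)/a_0\le\varepsilon$. Among the first $n$ buyers, accept the best bid of the first one with $X>a_0$, and stop. Each of these buyers is reached with probability at least $1-\varepsilon$, independently of his own bids. This earns at least $(1-\varepsilon)H$.

With probability at least $1-\varepsilon$ nothing is accepted. In that case, run a near-optimal algorithm on the other $N-n$ buyers. $\square$

### A.2 Proof of Lemma 2

*Proof.* We first describe how to generate one mark with a prescribed law $q$, using a block of $b\ge0$ fresh buyers. Let

$$G=\{z:0<q(z)\le\varepsilon b\,\mu(z)\},\qquad Q=q(G).$$

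If $Q=0$, accept nobody and draw a mark from $q$.

Otherwise, take a parameter $\theta\in[0,1]$ and scan the block. For each buyer, choose one of his bids uniformly. If its mark $z$ lies in $G$, accept it with probability $\theta q(z)/(\varepsilon b\mu(z))$. After one acceptance, reject the rest of the block.

The probability of an acceptance is $1-(1-\theta Q/(\varepsilon b))^b$. It is zero at $\theta=0$. At $\theta=1$ it is at least

$$1-e^{-Q/\varepsilon}\ge Q(1-e^{-1/\varepsilon})\ge(1-\varepsilon)Q,$$

where the first inequality is concavity. Choose $\theta$ so that it equals $(1-\varepsilon)Q$.

Given an acceptance, the mark has law proportional to $q$ on $G$. So each $z\in G$ is accepted with probability exactly $(1-\varepsilon)q(z)$. If nobody is accepted, draw an imaginary mark with law proportional to $q-(1-\varepsilon)q\mathbf 1_G$. The resulting mark, real or imaginary, has law $q$.

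Now generate a whole transcript online. For $j=1,\dots,L$, draw $s_j$ from its conditional law given the entries so far. Then generate $z_{j,1},\dots,z_{j,s_j}$ by the procedure above, with $q=q_{j,i}$ and $b=\lfloor N/(Ls_j)\rfloor$. This uses at most $N$ buyers.

The generated transcript has the law of Definition 1, so its options are almost surely feasible. The accepted options form a submultiset of them and are also feasible.

Finally, $T_{j,i}\le N$ implies $b\ge(1+\rho_{j,i})/\varepsilon-1\ge\rho_{j,i}/\varepsilon$, and hence $z_{j,i}\in G$. Given the past and such a mark, the entry is real with probability $1-\varepsilon$. In that case it earns more than $a_j$. Summing over entries proves the lemma. $\square$

### A.3 Proof of Lemma 3

*Proof.* Let $\pi_j$ be the conditional probability of the realized value of $s_j$, given the preceding entries. Fix $J\le L$ and a possible transcript up to the end of class $J$. By the chain rule, its probability is

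$$\prod_{j\le J}\Big(\pi_j\prod_{i\le s_j}q_{j,i}(z_{j,i})\Big).$$

We bound this probability in a second way. The listed marks must come from an ordered tuple of distinct buyers, and there are at most $n^{s_1+\dots+s_J}$ such tuples. A buyer has a bid with mark $z$ with probability at most $k\mu(z)$, independently of the other buyers. Given all buyers, the random ordering produces a specified tuple, with these class sizes, with probability at most $\prod_{j\le J}1/s_j!$. Therefore

$$\prod_{j\le J}\Big(\pi_j\prod_{i\le s_j}\rho_{j,i}\Big)\le\prod_{j\le J}\frac{(kn)^{s_j}}{s_j!}.$$

Since $s!\ge(s/e)^s$, the numbers

$$D_j=\log\frac1{\pi_j}-\sum_{i\le s_j}\log\frac{s_j\rho_{j,i}}{ekn}$$

satisfy $D_1+\dots+D_J\ge0$ for every $J$. The weights $a_j$ are positive and decreasing. Summation by parts therefore gives $\sum_ja_jD_j\ge0$. That is, almost surely,

$$\sum_j\sum_{i\le s_j}a_j\log\frac{s_j\rho_{j,i}}{ekn}\le\sum_ja_j\log\frac1{\pi_j}.\tag{1}$$

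Entropy is at most cross-entropy with any fixed law. Using the law $(1-\varepsilon^2)\varepsilon^{2s}$ on $s\ge0$, we get

$$\mathbb E\Big[\log\frac1{\pi_j}\Big]\le2\,\mathbb E[s_j]\log\frac1\varepsilon+2\varepsilon^2.$$

Since $\sum_{j\ge1}a_j\le W/\varepsilon^2$, the right side of (1) has expectation at most $2B\log(1/\varepsilon)+2W$.

Next, given the preceding entries, $1/\rho_{j,i}$ has mean at most $\sum_z\mu(z)\le1$. So the negative part of $\log\rho_{j,i}$ is integrable, and we may take expectations in (1). By Jensen's inequality, $\log(1+1/\rho_{j,i})$ has conditional mean at most $\log2$. The lemma now follows from the identity

$$\log T_{j,i}=\log\frac{ekLn}{\varepsilon}+\log\frac{s_j\rho_{j,i}}{ekn}+\log\Big(1+\frac1{\rho_{j,i}}\Big).\qquad\square$$

### A.4 Proof of Theorem 1

*Proof.* Define a measure on $[2,\infty)$ by

$$\nu(I)=H\,\mathbf 1\{2n\in I\}+\mathbb E\Big[\sum_j\sum_{i\le s_j}a_j\mathbf 1\{2T_{j,i}\in I\}\Big].$$

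By Proposition 1, its total mass is $H+B\ge(1-\varepsilon)^2W\ge W/4$. Let $T$ have law $\nu/(H+B)$. For every integer $N\ge2$,

$$A(N)\ge(1-\varepsilon)^2\nu([2,N])\ge(1-\varepsilon)^4\,W\,\mathbb P[T\le N].\tag{2}$$

For $N<2n$, the first inequality follows from Lemma 2. For $N\ge2n$, apply Proposition 1 and then Lemma 2 with $N-n\ge N/2$ buyers.

By Lemma 3,

$$\mathbb E[\log T]\le\log\frac{4ekLn}{\varepsilon^3}+\frac{2W}{H+B}\le\log\frac{4e^9kLn}{\varepsilon^3}.$$

Let $t(x)$ be the $x$-quantile of $T$. By (2),

$$S\big(x(1-\varepsilon)^4W\big)\le\lceil t(x)\rceil\le2t(x).$$

Take logarithms and integrate over $x\in(0,1)$. The result is at most $\log(8e^9kLn/\varepsilon^3)$, and $L\le C\varepsilon^{-2}\log2r$. To finish, apply this with $\varepsilon/4$ in place of $\varepsilon$, using $(1-\varepsilon/4)^4\ge1-\varepsilon$ and the monotonicity of $S$. $\square$

### A.5 Proof of Proposition 4

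*Proof.* Let $s\ge2$ be the largest integer with $4s^3\log(2s)\le m$, and put $M=(2s)^s$. Draw $M$ partitions of the items into $s$ parts, assigning each item uniformly and independently.

Two parts from different partitions are disjoint with probability at most $e^{-m/s^2}\le M^{-4}$. There are fewer than $(Ms)^2<M^4$ such pairs. So we can fix partitions for which all these pairs intersect.

A buyer wants one of the $Ms$ parts, chosen uniformly. Independently, his value is $s^i$ with probability $2^{-i^2}$ for $i\ge1$, and zero otherwise. All moments are finite. Every allocation stays within one partition. Take $n_i=M2^{i^2}$ and let $i\to\infty$.

The numbers of buyers with value $s^i$ for the various parts converge to independent Poisson variables of mean $1/s$. In the limit, a given partition is fully covered with probability $(1-e^{-1/s})^s\ge1/M$. So some partition is covered with probability at least $1-1/e$. Hence $W(n_i)\ge s^{i+1}/2$ for large $i$.

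Now consider an online algorithm.

- Values below $s^i$ contribute at most $s\cdot s^{i-1}=s^i$.
- Values above $s^i$ contribute at most $n_i\sum_{j>i}s^j2^{-j^2}=o(s^i)$ in expectation.
- The first accepted buyer of value $s^i$ determines the partition. The expected number of later buyers with that value in that partition is at most $1$.

Thus $A(n_i)\le4s^i$ and $R(n_i)\le8/s$ for large $i$. $\square$

### A.6 Proof of Theorem 2

*Proof.* Scale values so that $\mathbb E[X]=1$. For real $t\ge1$, write $A(t)=A(\lfloor t\rfloor)$ and $W(t)=W(\lfloor t\rfloor)$. Put

$$\tau(a)=\log S(a),\qquad F(a)=\frac1a\int_0^a\tau(b)\,db.$$

Both functions are nondecreasing and vanish on $(0,1]$, and $F\le\tau$. Theorem 1 states that

$$F\big((1-\varepsilon)W(n)\big)\le\log(\Lambda n),\tag{3}$$

and we may assume $\Lambda\ge1$. Where $F$ is finite, it is absolutely continuous and $aF'(a)=\tau(a)-F(a)$ almost everywhere. So whenever $b\ge1$ and $F(b)<\infty$,

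$$\int_1^b\big(\tau(a)-F(a)\big)\frac{da}a=F(b).\tag{4}$$

For any $\beta>0$, Tonelli's theorem gives

$$\int_1^N\log^+\frac{\beta W(t)}{A(t)}\,\frac{dt}t=\int_{1<a\le\beta W(N)}\Big(\int_1^N\mathbf 1\{A(t)<a\le\beta W(t)\}\frac{dt}t\Big)\frac{da}a.\tag{5}$$

The left side equals $\log N\cdot\mathbb E[\log^+(\beta/R(\mathbf n_N))]$. Note also that $A(t)<a$ implies $\log t<\tau(a)$.

*Parts (b) and (c).* Take $\beta=1-\varepsilon$. By (3), $a\le\beta W(t)$ implies $\log t\ge F(a)-\log\Lambda$. So the inner integral in (5) is at most $\tau(a)-F(a)+\log\Lambda$. By (4) and (3), the whole expression is at most

$$\log(\Lambda N)+\log\Lambda\cdot\log W(N).$$

Dividing by $\log N$ gives

$$\mathbb E\Big[\log\frac{1-\varepsilon}{R(\mathbf n_N)}\Big]\le1+\log\Lambda\cdot\frac{1+\log W(N)}{\log N}.$$

By Jensen's inequality, $W(N)\le rM_1(N)\le r(N\,\mathbb E[X^p])^{1/p}$. Letting $N\to\infty$ yields

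$$\bar R\ge\frac{1-\varepsilon}{e}\,\Lambda^{-1/p}.$$

Choose $\varepsilon=1/(2p)$, so that $1-\varepsilon\ge2^{-1/p}$. This proves (b). Letting $p\to\infty$ proves (c).

*Part (a).* Take $\varepsilon=1/2$ and $\lambda=\lceil\Lambda\rceil$. We claim that

$$F\big(W(n)/(4\lambda)\big)\le\log n\qquad\text{for all }n\ge1.\tag{6}$$

If $n<\lambda$, then $W(n)\le n<\lambda$ and the left side is zero. Otherwise put $n'=\lfloor n/\lambda\rfloor$. Subadditivity gives $W(n)\le2\lambda W(n')$, and (3) at $n'$ proves (6).

Apply (5) with $\beta=\delta/(4\lambda)$. By (6), $a\le\beta W(t)$ implies $\log t\ge F(a/\delta)$. Since $\tau$ is nondecreasing,

$$F(a/\delta)\ge\delta F(a)+(1-\delta)\tau(a).$$

So the inner integral is at most $\delta(\tau(a)-F(a))$. By (4) and (6),

$$\mathbb E\Big[\log^+\frac{\delta}{4\lambda R(\mathbf n_N)}\Big]\le\delta.$$

By Markov's inequality, $R(\mathbf n_N)<\delta/(4e\lambda)$ has probability at most $\delta$. Since $\lambda\le Ck\log2r$, this proves (a). $\square$

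### A.7 Proof of Theorem 3

*Proof of (a).* By discarding items, assume $m=4^J$ with $J\ge3$. Fix $\alpha>1$.

A buyer draws a size $b\in\{1,2,4,\dots,2^{J-1}\}$ with probability $\kappa/b^2$, where $\kappa\in[3/4,1]$ is the normalizing constant. He wants a uniformly random bundle of that size. His value is $b^2Y$, where $Y$ is independent and $\mathbb P[Y>y]=y^{-\alpha}$ for $y\ge1$. Let $n\ge m$.

*The prophet.* Put $y=(4n/m)^{1/\alpha}$, and call a buyer *rich* if $Y>y$. The expected number of rich buyers of size $b$ is $\kappa m/(4b^2)$.

Accept a rich buyer unless his bundle meets that of another rich buyer of equal or larger size. The accepted bundles are disjoint. Random bundles of sizes $b$ and $b'$ meet with probability at most $bb'/m$. So a rich buyer of size $b$ is rejected with probability at most

$$\sum_{b'\ge b}\frac m{4b'^2}\cdot\frac{bb'}m\le\frac12.$$

Summing over the $J$ sizes gives

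$$W(n)\ge\tfrac3{32}Jmy.\tag{7}$$

*The online algorithm.* When $v$ items have been sold, put $u=v+\sqrt m$. For the analysis, assign a bundle of size $b$ the price $mxb/u$, where $x>0$ is a parameter.

Since $b/u\le1$, we have $b/u\le2\log((u+b)/u)$. These terms telescope, so the prices of the accepted bundles sum to at most

$$2mx\log(1+\sqrt m)\le3Jmx.$$

It remains to bound value minus price. A new bundle of size $b$ is available with probability at most $e^{-bv/m}\le e\cdot e^{-bu/m}$. Also $\mathbb E[(b^2Y-t)^+]\le b^{2\alpha}t^{1-\alpha}/(\alpha-1)$ for all $t>0$. Given the past, the next buyer therefore contributes at most

$$\frac{e\,x^{1-\alpha}}{\alpha-1}\sum_b\Big(\frac{bu}m\Big)^{\alpha-1}e^{-bu/m}.$$

For $t\in[z/2,z]$ we have $z^{\alpha-1}e^{-z}\le2^{\alpha-1}t^{\alpha-1}e^{-t}$. Integrating against $dt/t$ over these disjoint intervals bounds the sum by $2^{\alpha-1}\Gamma(\alpha-1)/\log2$. Hence

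$$A(n)\le3Jmx+nK_\alpha x^{1-\alpha},\qquad K_\alpha=\frac{2^{\alpha+1}\Gamma(\alpha)}{(\alpha-1)^2}.$$

Taking $x=(K_\alpha n/(Jm))^{1/\alpha}$ gives $A(n)\le4Jmx$. Together with (7),

$$R(n)\le43\,(K_\alpha/J)^{1/\alpha}\qquad\text{for all }n\ge m.\tag{8}$$

Now set $\alpha=p+1/\log J$. Then $\mathbb E[X^p]<\infty$ and $J^{-1/\alpha}\le eJ^{-1/p}$. For $p>1$, the factor $K_\alpha^{1/\alpha}$ is bounded in terms of $p$. For $p=1$, it is $O(\log^2J)$. $\square$

*Proof of (b).* Fix a prime $q>r$. For $i\ge1$ and $1\le j\le r$, put

$$w_i=e^{\sqrt i},\qquad x_{i,j}=\log^2(jw_i)=(\sqrt i+\log j)^2,\qquad u_{i,j}=\lceil x_{i,j}\rceil.$$

The options are divided into finite blocks indexed by $i$. An option of block $i$ consists of a position $t\in\{1,\dots,r\}\subset\mathbb F_q$ and vectors

$$y_d\in\mathbb F_q^{\,u_{i,d+1}-u_{i,d}},\qquad d=1,\dots,r-1.$$

A collection of options is feasible if it satisfies three conditions:

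- all its options lie in one block;
- their positions are distinct;
- for each $d$, the pairs $(t,y_d)$ lie on the graph of a vector-valued polynomial of degree less than $d$.

With probability $q^{-i}=q^{-u_{i,1}}$, a buyer bids $w_i$ on a uniform option of block $i$. With the remaining probability he has value zero, and we may assume he is rejected. All moments are finite.

Consider a feasible set of $j-1$ options in block $i$, and an unused position. By polynomial interpolation, extending the set at that position prescribes $y_d$ for $d<j$ and leaves the other vectors free. So a fresh buyer extends the set at that position with probability exactly

$$q^{-u_{i,j}}/r.\tag{9}$$

Write $n=q^u$ and let $u\to\infty$ with $r$ fixed.

*The online algorithm.* By (9), the probability that it ever accepts a $j$-th option in block $i$ is at most $nq^{-u_{i,j}}\le q^{u-x_{i,j}}$. If it ends with $j$ such options, its welfare is $\exp(\sqrt{x_{i,j}})$. Therefore

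$$A(n)\le\exp\sqrt{u+u^{1/4}}+\sum_{(i,j):\ x_{i,j}>u+u^{1/4}}e^{\sqrt{x_{i,j}}}\,q^{u-x_{i,j}}.$$

For $x\ge u\ge1$ we have $\sqrt x\le\sqrt u+(x-u)/2$. Since $q\ge3$, each term of the sum is at most $e^{\sqrt u}e^{-(x_{i,j}-u)/2}$. For fixed $j$, consecutive values of $x_{i,j}$ differ by at least one. So the sum is $o(e^{\sqrt u})$, and

$$A(n)\le(1+o(1))\,e^{\sqrt u}.$$

*The prophet.* Put $\gamma=\frac1r\log r!$ and $\bar u_i=\frac1r\sum_ju_{i,j}$. Then $\bar u_i=(\sqrt i+\gamma)^2+O(1)$. Choose the largest $i$ with $\bar u_i\le u-u^{1/4}$. It satisfies $\sqrt i=\sqrt u-\gamma-o(1)$.

Form $r$ disjoint groups of $g=\lfloor n/r\rfloor$ buyers. Let $Z$ count the feasible $r$-tuples in block $i$ whose $t$-th buyer comes from group $t$ and has position $t$.

Put $P_j=\prod_{l\le j}(q^{-u_{i,l}}/r)$. By (9), $\mathbb E[Z]=g^rP_r$. Again by (9), two tuples sharing exactly $j$ buyers are both counted with probability $P_r^2/P_j$. Hence

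$$\frac{\operatorname{Var}Z}{\mathbb E[Z]^2}\le\sum_{j=1}^r\binom rj\frac1{g^jP_j}.$$

Since $u_{i,l}$ is nondecreasing in $l$, we have $g^jP_j\ge(gq^{-\bar u_i}/r)^j\to\infty$. By Chebyshev's inequality, $\mathbb P[Z>0]\to1$. Thus

$$W(n)\ge(1-o(1))\,rw_i=(1-o(1))\,re^{\sqrt u-\gamma}.$$

Dividing the two estimates gives $\limsup_nR(n)\le e^\gamma/r=(r!)^{1/r}/r$. $\square$

### A.8 Proof of Corollary 1

*Proof.* We use standard facts on regular variation [20]. The hypothesis implies that $\mathbb P[X>x]$ is regularly varying with index $-\alpha$. So $\mathbb E[X^p]<\infty$ for all $p<\alpha$. By Karamata's theorem, for each $x>0$,

$$n\,\mathbb E[(X/b_n-x)^+]\to\frac{x^{1-\alpha}}{\alpha-1}\sum_o\lambda_o.$$

Fix $\eta\in(0,1)$. Divide all values by $b_n$, round them down to multiples of $\eta$, and cap them at $1/\eta$. This changes each of $A(n)/b_n$ and $W(n)/b_n$ by at most $r\eta+O(\eta^{\alpha-1})+o(1)$.

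The rounded market has finitely many positive bids $(o,w)$. Their probabilities $P_n(o,w)$ are such that $nP_n(o,w)$ converges. The rounded offline welfare is a bounded function of the bid counts, so its expectation converges by the Poisson limit theorem.

The rounded online value is $V_n(\emptyset)$, where $V_0=0$ and

$$V_{t+1}(I)=V_t(I)+\sum_{(o,w):\ I+o\text{ feasible}}P_n(o,w)\big(w+V_t(I+o)-V_t(I)\big)^+.$$

This is an Euler scheme on $[0,1]$, with step $1/n$ and convergent coefficients, for a finite system of Lipschitz differential equations. So it converges too.

Letting $\eta\to0$ shows that $A(n)/b_n$ and $W(n)/b_n$ converge. The second limit is at least $1-\exp(-\sum_o\lambda_o)>0$. Hence $R(n)$ converges, and its limit is $\bar R$.

Theorem 2(b) with $p\uparrow\alpha$ gives the lower bound. The auction in (8) satisfies the hypothesis with $b_n=n^{1/\alpha}$, and gives the matching upper bound. $\square$

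### A.9 Proof of Proposition 5

*Proof.* Let $d=\lceil r^{1+\alpha}\rceil$. Options are pairs $(t,\sigma)\in[r]\times[d]^r$. A feasible set has a common $\sigma$ and distinct positions $t$.

A buyer has a uniform label in $[d]$ and an independent value $Y$ with $\mathbb P[Y>y]=y^{-\alpha}$ for $y\ge1$. He bids $Y$ on every $(t,\sigma)$ for which $\sigma_t$ is his label.

The prophet can serve any $r$ buyers. The number of values above $(n/2r)^{1/\alpha}$ is binomial with mean $2r$, so it is at least $r$ with probability at least $1/2$. Thus

$$W(n)\ge\frac r2\Big(\frac n{2r}\Big)^{1/\alpha}.$$

For the online bound, we use $\int_0^\infty\min\{1,hy^{-\alpha}\}\,dy=\frac\alpha{\alpha-1}h^{1/\alpha}$. The first accepted buyer contributes at most $M_1(n)\le\frac\alpha{\alpha-1}n^{1/\alpha}$.

That acceptance fixes $\sigma$, so each later buyer is eligible with probability at most $r/d$. The later buyers therefore contribute at most

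$$r\cdot\frac\alpha{\alpha-1}\Big(\frac{nr}d\Big)^{1/\alpha}\le\frac\alpha{\alpha-1}n^{1/\alpha}.$$

Hence $A(n)\le\frac{2\alpha}{\alpha-1}n^{1/\alpha}$, and dividing by the bound on $W(n)$ proves the claim. $\square$
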